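# Corruption Costs No More Than Misspecification: An Equivalence for General Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

How much harder is it to learn against an adversary who corrupts observations at times of its choosing than in an environment that is merely misspecified? For linear bandits, Liu et al. (2024) found that a unit of weak corruption costs $\sqrt d$, the same as a unit of misspecification. We show that this is a general law. Consider any decision-making problem with a finite model class $\mathcal M$. If regret $\alpha\sqrt T+\kappa\epsilon T$ is attainable in fixed environments with a known misspecification level $\epsilon$, then for every $\xi>0$, regret
$$\widetilde O_\xi\big(\alpha\sqrt{T\log|\mathcal M|}\big)+\big((1+\xi)\kappa+3\big)C_\infty$$
is attainable under adaptive corruption of unknown total $C_\infty$. The theorem extends to adversarial contexts, adversarial rewards and nonlinear rates. The same method gives corruption terms that scale with the square root of the dimension for eluder classes and linear mixture MDPs.

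We then ask when such a transfer can be efficient. We give a polynomial-time reduction from any deterministic query algorithm that tolerates gap-dependent misspecification to a corruption-robust algorithm with $\sqrt T$ regret. Without some restriction the equivalence fails: it fails statistically for very large classes, and computationally if one-way functions exist.

## 1 Introduction

A learner's model can be wrong in two ways. It is *misspecified* if the environment is fixed but lies at distance $\epsilon$ from the model class. It is *corrupted* if an adversary, who watches the interaction, moves the environment by $\epsilon_t$ in round $t$, and only the total $C_\infty=\sum_t\epsilon_t$ is controlled. Misspecification is a special case of corruption. Corruption looks much harder, since the adversary can spend its budget on the few rounds that determine the learner's later behavior.

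Sharp bounds for the two problems have been obtained one class at a time. In $d$-dimensional linear bandits, misspecification costs $\sqrt d\,\epsilon T$, up to logarithms (Lattimore et al., 2020). Liu et al. (2024) proved the matching corruption term $\sqrt d\,C_\infty$, with one algorithm for stochastic rewards and another for adversarial rewards. They left open the contextual case and proposed studying general decision making.

This paper shows that the agreement between the two rates has nothing to do with linearity. Our contributions are as follows.

1. In Section 4 we prove that, in every decision-making problem with finitely many hypotheses, the price of corruption equals the price of misspecification up to a factor $1+\xi$ and an additive $3$. The size of the class enters only the corruption-free term, through its logarithm.
2. In Section 5 we obtain regret $\widetilde O(\sqrt{dT\log|\mathcal M|}+\sqrt d\,C_\infty)$ for every class with decoupling coefficient $d$. The same algorithm tolerates gap-dependent misspecification of order $1/\sqrt d$.
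3. In Section 6.1 we give an efficient black-box reduction from query algorithms. It needs no bound on the size of the class and applies to model-free reinforcement learning.
4. In Section 6.2 we show that Section 4 needs a bound on the class size, and that it cannot be made efficient in general.

Section 2 defines the setting and Section 3 compares our reductions with earlier ones. Further related work and all proofs are in the appendices.

## 2 Problem Setting and Preliminaries

We use the framework of Foster et al. (2021). There is a decision set $\Pi$, an observation set $\mathcal O$, and a known reward function $r:\mathcal O\to[0,1]$. Both sets are finite, but no bound depends on their sizes. A *model* $M$ assigns to each $\pi\in\Pi$ a distribution $M(\pi)$ on $\mathcal O$. The set of all models is $\mathcal N$. Write
$$f^M(\pi)=\mathbb E_{o\sim M(\pi)}r(o),\qquad v^M=\max_\pi f^M(\pi),\qquad \Delta^M(\pi)=v^M-f^M(\pi),$$
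and let $\pi_M$ be an optimal decision. The distance between models is $\mathrm{TV}(M,N)=\max_\pi \mathrm{TV}(M(\pi),N(\pi))$.

The learner knows the horizon $T\ge2$, a class $\mathcal M\subseteq\mathcal N$, and a finite set $\Theta$ of *hypotheses*. Hypothesis $\theta$ consists of a nonempty compact convex set $\mathcal M_\theta\subseteq\mathcal M$ and a comparator $\pi_\theta$.

In round $t$ the adversary, knowing the past, picks a clean model $M_t$ and an arbitrary corrupted model $N_t$. The learner then draws $\pi_t$ and observes $o_t\sim N_t(\pi_t)$. A hypothesis is *valid* if $M_t\in\mathcal M_\theta$ for all $t$, and we assume that one exists. Define
$$\mathrm{Reg}_T=\max_{\theta\text{ valid}}\sum_{t=1}^T\big(f^{M_t}(\pi_\theta)-f^{M_t}(\pi_t)\big),\qquad C_\infty=\sum_{t=1}^T\mathrm{TV}(M_t,N_t).$$
The learner is never told $C_\infty$. The definition covers three standard settings.

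- **Stochastic.** Each hypothesis is a single model with its optimal decision.
- **Adversarial.** The class $\mathcal M$ is convex and compact, every $\mathcal M_\theta$ equals $\mathcal M$, and $\pi_\theta$ ranges over the comparators.
- **Contextual.** Each round begins with the adversary announcing a context from a countable set. The objects $\Pi,\mathcal M,\mathcal M_\theta,\pi_\theta$ may depend on it, but $\Theta$ does not. Assumptions on $\mathcal M$ are imposed on each context separately.

Theorems 4.1 and 5.1 allow contexts, which we omit from the notation.

In episodic reinforcement learning, a decision is a policy and an observation is a trajectory. In bandits, we rescale the reward to $[0,1]$ and round it randomly to a bit. Total variation is then a difference of means, and $C_\infty$ is the weak corruption measure of Liu et al. (2024). An infinite stochastic class can be replaced by a $1/T$-net in $\mathrm{TV}$, which changes the regret and the corruption by $O(1)$.

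**Notation.** For a distribution $p$ on $\Pi$, $f^M(p)$ and $\Delta^M(p)$ denote averages. The squared Hellinger distance is $D_{\rm H}^2(P,Q)=1-\sum_o\sqrt{P(o)Q(o)}$, and it satisfies $D_{\rm H}^2\ge\frac12\mathrm{TV}^2$. The symbol $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides logarithms.

## 3 Two Prices: Misspecification and Corruption

We assume only that fixed misspecified environments can be handled.

**Definition 1.** Let $\alpha\ge1$ and $\beta\in[\frac12,1)$. Let $\psi:[0,1]\to[0,\infty)$ be continuous, concave and nondecreasing, with $\psi(0)=0$. The class $\mathcal M$ has *static rate* $(\alpha,\beta,\psi)$ if for every $n\le T$ and $\epsilon\in[0,1]$ some algorithm has the following property. When run on any fixed model $N$, it satisfies
$$\mathbb E\sum_{t=1}^n\Delta^M(\pi_t)\le\alpha n^\beta+n\psi(\epsilon)\qquad\text{for all }M\in\mathcal M\text{ with }\mathrm{TV}(M,N)\le\epsilon .$$

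This algorithm may depend on $n$ and $\epsilon$, and it need not withstand corruption. For example, deterministic algorithms attain $\psi(\epsilon)=\widetilde O(\sqrt d\,\epsilon)$ in linear bandits, yet all of them suffer $\Omega(dC_\infty)$ (Liu et al., 2024, Proposition 1).

Table 1 lists the general reductions closest to ours. The first two start from an algorithm that is already corruption-robust. The third handles a constraint imposed in every round, such as $\epsilon_t\le\epsilon$. A single fully corrupted round already violates every nontrivial constraint of that form.

*Table 1: General reductions between robustness guarantees.*

| Work | Input | Output |
|---|---|---|
| Wei et al. (2022), Jin et al. (2023) | Algorithm for a known budget | Unknown budget |
| Liu et al. (2024) | Algorithm for strong corruption | Gap-dependent misspecification |
| Chen and Rakhlin (2025), Appel and Kosoy (2025) | Bounded decision-estimation coefficient | Adversary constrained in every round |
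| Theorem 4.1 | Algorithms for fixed misspecified environments | Adaptive corruption, unknown $C_\infty$ |
| Theorem 6.1 | Query algorithm for gap-dependent errors | The same, in polynomial time |

It is essential that the adversary moves before the learner's draw. If it is charged only for the decision played (*strong* corruption), then $d$-armed bandits have $\psi(\epsilon)=2\epsilon$ but pay $\Omega(d)$ per unit of corruption (Bogunovic et al., 2021).

## 4 The Equivalence Theorem

Our algorithm is a form of exploration by optimization (Lattimore and Szepesvári, 2020; Foster et al., 2022). It keeps weights on a finite set $\mathcal E$ of experts. Expert $e$ has a *claim* $u_e(N)$, the reward it asks the learner to earn in a round whose observations follow $N$. When the learner falls short of a claim, that expert's weight tends to grow. Weights cannot exceed one, so every claim is nearly met.

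> **Algorithm 1: Exploration by optimization with discounted claims**
>
> **Input:** claims $(u_e)_{e\in\mathcal E}$ and parameters $\sigma,\gamma>0$. Let $\omega_1$ be uniform on $\mathcal E$.
>
> **For** $t=1,\dots,T$:
>
> 1. Find a distribution $p_t$ and multipliers $b_{t,e}(\pi,o)>0$, with $\sum_e\omega_{t,e}b_{t,e}(\pi,o)=1$ for all $(\pi,o)$, such that for all $e\in\mathcal E$ and $N\in\mathcal N$,
> $$u_e(N)-f^N(p_t)\le\sigma+\tfrac1T+2\gamma\Big(1-\mathbb E_{\pi\sim p_t,\,o\sim N(\pi)}\,b_{t,e}(\pi,o)^{-1/2}\Big).\tag{1}$$
> 2. Draw $\pi_t\sim p_t$, observe $o_t$, and set $\omega_{t+1,e}=\omega_{t,e}\,b_{t,e}(\pi_t,o_t)$.

**The design in previous work.** Regression-based analyses count the deviation from the class as estimation error. This produces a term of order $\sqrt{T\sum_t\epsilon_t^2}$ (Foster et al., 2020), which can be as large as $\sqrt{TC_\infty}$.

**The design in our work.** We let each hypothesis explain *every* model, but make it lower its claim for doing so. When $\psi(\epsilon)=\kappa\epsilon$, the claim is essentially
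$$u_\theta(N)=\max_{M\in\mathcal M_\theta}\big\{f^M(\pi_\theta)-(1+\xi)(\kappa+1)\,\mathrm{TV}(M,N)\big\}.$$
The discounts add up to a multiple of $C_\infty$ however the adversary schedules them.

The claims are concave in $N$. By duality, (1) is therefore solvable under the following condition. For every distribution $\mu$ on $\mathcal E$ and all models $(N_e)$, with $\bar N=\sum_e\mu_eN_e$, some $p$ satisfies
$$\sum_e\mu_eu_e(N_e)-f^{\bar N}(p)\le\sigma+\gamma\sum_e\mu_e\,\mathbb E_{\pi\sim p}D^2_{\rm H}\big(N_e(\pi),\bar N(\pi)\big).\tag{2}$$

One distribution $p$ must now handle all corruption levels at once. Suppose that the value of $M$ exceeds that of $\bar N$ by about $\tau$. If $N$ is further than about $\tau/\kappa$ from $M$, the discount cancels the excess. Otherwise the static algorithm for level $\tau/\kappa$ earns more on $N$ than is possible on $\bar N$, so its decisions distinguish the two. We simulate that algorithm on $\bar N$, stop it when it has lost too much reward, and mix the resulting distributions over $\tau$.

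**Theorem 4.1.** *Suppose that $\mathcal M$ has static rate $(\alpha,\beta,\psi)$. Let $\xi\in(0,1]$, $\delta\in(0,1)$ and $L=\log(2T|\Theta|/\delta)$. With the inputs specified in Appendix B, Algorithm 1 ensures with probability at least $1-\delta$ that*
$$\mathrm{Reg}_T\le(1+\xi)\,T\,\psi\!\Big(\frac{C_\infty}{T}\Big)+3C_\infty+O\big(\xi^{-5/2}\,\alpha\,T^\beta L^{1-\beta}\log T\big).$$

The quantity $T\psi(C_\infty/T)$ is what Definition 1 charges when the budget is announced in advance and spread evenly over one fixed environment.

To state the equivalence, take the stochastic setting with finite $\mathcal M$. Let $\kappa_{\rm ms}(\alpha)$ be the infimum of the $\kappa$ for which $\mathcal M$ has static rate $(\alpha,\frac12,\epsilon\mapsto\kappa\epsilon)$. Let $\kappa_\infty(\alpha)$ be the infimum of the $\kappa$ for which, at each horizon $n\le T$, some algorithm has expected regret at most $\alpha\sqrt n+\kappa\,\mathbb EC_\infty$ against all adversaries.

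**Corollary 4.2.** *For every finite $\mathcal M$, $\alpha\ge1$ and $\xi\in(0,1]$, there is $\alpha'=O\big(\xi^{-5/2}\alpha\sqrt{\log(T|\mathcal M|)}\,\log T\big)$ with*
$$\kappa_{\rm ms}(\alpha')\le\kappa_\infty(\alpha')\le(1+\xi)\,\kappa_{\rm ms}(\alpha)+3 .$$

The first inequality holds because a fixed environment is one possible adversary. The second is Theorem 4.1 with $\delta=1/T$.

## 5 Explicit Rates and Gap-Dependent Misspecification

In many problems $\alpha$ already contains a factor $\sqrt{\log|\Theta|}$, which Theorem 4.1 would pay twice. We can avoid this by verifying (2) directly. We use a total variation form of the information ratio of Russo and Van Roy (2016); see also Zhang (2022).

**Definition 2.** The class $\mathcal M$ has *decoupling coefficient* $d\ge1$ if, for $M,M',M''$ drawn independently from any finitely supported distribution on $\mathcal M$,
$$\mathbb E\big[f^M(\pi_M)-f^{M'}(\pi_M)\big]\le\sqrt{d\;\mathbb E\,\mathrm{TV}\big(M(\pi_{M''}),M'(\pi_{M''})\big)^2}+\tfrac1T .$$

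We can also allow errors proportional to the suboptimality gap at no charge. Define
$$\epsilon^\rho(M,N)=\max_\pi\big\{\mathrm{TV}(M(\pi),N(\pi))-\rho\Delta^M(\pi)\big\},\qquad C_\infty^\rho=\sum_t\epsilon^\rho(M_t,N_t).$$
Taking $\pi=\pi_M$ shows that $\epsilon^\rho\ge0$. Also $C^\rho_\infty\le C^0_\infty=C_\infty$.

This covers the gap-dependent misspecification of Liu et al. (2023), which uses the gaps of $N$. If $\rho\le1$ and $\mathrm{TV}(M(\pi),N(\pi))\le\frac\rho2\Delta^N(\pi)$ for all $\pi$, then $v^M=v^N$ and $\Delta^N\le2\Delta^M$. Hence $\epsilon^\rho(M,N)=0$, and the regret on $N$ is at most twice the regret on $M$.

**Theorem 5.1.** *If $\mathcal M$ has decoupling coefficient $d$, then Algorithm 1, with the inputs specified in Appendix C, ensures with probability at least $1-\delta$ that*
$$\mathrm{Reg}_T=O\Big(\sqrt{dT\log(2|\Theta|/\delta)\log T}+\sqrt d\,C_\infty\Big).$$
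*In the stochastic setting, $C_\infty$ can be replaced by $C_\infty^\rho$ with $\rho=1/(144\sqrt d)$.*

**Corollary 5.2.** *The following bounds hold with high probability, without knowledge of $C_\infty$.*

| Setting | Regret |
|---|---|
| Contextual bandits with adversarial contexts, finite class $\mathcal F$ of eluder dimension $d$ | $\widetilde O(\sqrt{dT\log\lvert\mathcal F\rvert}+\sqrt d\,C_\infty)$ |
| Linear mixture MDPs with known rewards, dimension $d$ and horizon $H$ | $\widetilde O(Hd\sqrt T+H\sqrt d\,C_\infty)$ |

The bounds of Ye et al. (2023, 2024) for general function and model classes are designed for strong corruption. They are linear in the dimension and use a known budget. For linear $\mathcal F$, after discretization, the first row gives the bound $\widetilde O(d\sqrt T+\sqrt d\,C_\infty)$ that Liu et al. (2024) asked about. The linear case also shows that $\sqrt d$ is optimal up to logarithms (Lattimore et al., 2020).

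## 6 Efficient Reductions

Algorithm 1 enumerates $\Theta$ and is not computationally efficient. We now consider the stochastic setting without contexts, and we place no bound on the size of $\mathcal M$.

### 6.1 From query algorithms to corruption-robust algorithms

A *query* is a pair $(\pi,g)$, where $g:\mathcal O\to[0,1]^k$ has first coordinate $r$. Its value under $M$ is $\mathbb E_{o\sim M(\pi)}g(o)$. This is an interactive form of the statistical queries of Kearns (1998).

**Definition 3.** Let $\kappa\ge1$. A *$(q,k,\kappa)$-solver* is a deterministic procedure that receives a target $\tau\in[1/T,1]$, asks at most $q$ adaptive queries, and returns a decision $\hat\pi$. For every $M\in\mathcal M$, it guarantees $\Delta^M(\hat\pi)\le\tau$ whenever each query $(\pi,g)$ is answered within $(\tau+\Delta^M(\pi))/\kappa$ of its value in $\ell_\infty$.

For bandits, a solver is an optimization method that tolerates gap-dependent errors in function values. It need not control regret or handle noise, and one wrong answer may ruin its output.

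We protect it by the rewinding technique of interactive coding (Schulman, 1992), with two changes. First, a borderline answer could pass early checks and fail a late, costly one. We prevent this by increasing the tolerance with the level of the check. Second, we stop sampling a decision once it has lost too much reward relative to the previous epoch. This limits the regret even when the solver has been misled.

> **Algorithm 2: Rewinding with growing tolerances**
>
> **Parameters:** $K=\lceil\log_2 2q\rceil$, $\lambda=1/(6K\kappa)$, and $\Lambda=\lceil c_0\log(kT)\rceil$ for a large constant $c_0$.
>
> **Epoch** $i=0,1,\dots$ lasts $(K+1)2^K$ *units* of $\ell_i=16\Lambda4^i$ rounds. Let $\bar r_i$ be the average reward observed in epoch $i-1$, with $\bar r_0=0$. For each $\eta\in\{1,\frac12,\dots,2^{-i}\}$, a *thread* starts with an empty list of query-answer pairs and executes Run$(K)$. The threads run simultaneously. A thread's *candidate* is the solver's output on its final list, or an arbitrary decision if there is none.
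>
> **Run$(0)$:** In a window of one unit, measure the query that the solver with target $2\eta/\lambda$ asks after the current list, and append the result. Use a dummy query if the solver has halted or the target exceeds one.
>
> **Run$(j)$:** Call Run$(j-1)$ twice. Then, in a window of $2^j$ units, measure again all entries that these two calls left on the list. Delete all these entries if some stored answer $y$ and its new measurement $\hat y$ satisfy
> $$\|y-\hat y\|_\infty>4j\big(\eta+\lambda(\bar r_i-\hat y_1)_+\big).$$
>
> **Measuring $(\pi,g)$ in a window $W$:** For each $w\in\{\eta,2\eta,4\eta,\dots,1\}$, start a *sampler* with $m_w=\Lambda/w^2$. It receives each round of $W$ with probability $m_w/|W|$ and plays $\pi$. Shut it off once the sum of $\bar r_i-r(o_t)$ over its rounds exceeds $2m_ww/\lambda$. Return $m_w^{-1}\sum g(o_t)$, summed over the rounds of the surviving sampler with smallest $w$. Return $0$ if none survives.
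>
> Each round goes to at most one sampler, using fresh randomness. The remaining rounds run EXP3 (Auer et al., 2002) over the candidates of the previous epoch, and are arbitrary in epoch $0$.

**Theorem 6.1.** *There is a constant $c>0$ such that, given a $(q,k,\kappa)$-solver, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Reg}_T=O\Big(\kappa K^{3/2}\sqrt{qT\log(kT)}+\sqrt T\log T+\kappa K^2\,\mathbb EC_\infty^\rho\Big),\qquad\rho=\frac{c}{\kappa K^2}.$$
*Its running time is polynomial in $T$, $k$, and a time bound for the solver and its query functions.*

Liu et al. (2024) derive tolerance to gap-dependent misspecification from robustness to corruption. Theorem 6.1 goes in the opposite direction. Applied to a variant of the elimination method of Jiang et al. (2017), it gives a model-free result that needs no Bellman completeness. The definitions are in Appendix D.

**Corollary 6.2.** *For MDPs of Q-type Bellman rank $d$ with respect to a finite class $\mathcal F$ containing $Q^\star$, expected regret $\widetilde O\big(H^{3/2}d\sqrt{T\log|\mathcal F|}+H\sqrt d\;\mathbb EC_\infty\big)$ is attainable.*

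### 6.2 Limits of the equivalence

Theorem 4.1 restricts the size of the class, and Theorem 6.1 restricts the type of the static algorithm. If neither is restricted, the two prices can be far apart.

**Theorem 6.3.** *For all large $m$ there is a class $\mathcal M_m$ with static rate $\big(O(m\log m),\frac12,\epsilon\mapsto4\epsilon\big)$, attained in polynomial time, such that the following hold.*

1. *For $2\le T\le2^{m/4}$, every algorithm has expected regret at least $T/2$ against some oblivious adversary with $C_\infty=O(T\log^2T/m)$.*
2. *If one-way functions exist, the same lower bound holds on a subclass of size at most $2^m$, for every polynomial $T=T(m)$, every polynomial-time algorithm, and all sufficiently large $m$.*

Take $T$ to be a large power of $m$. In part 1, any bound of the form $\mathrm{poly}(m)\sqrt T+\kappa C_\infty$ then needs $\kappa=\widetilde\Omega(m)$, although the static price is $4$. In part 2, Theorem 4.1 gives regret $\widetilde O(m^{3/2}\sqrt T)+11C_\infty$, while efficient algorithms still need $\kappa=\widetilde\Omega(m)$.

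## 7 Open Problems

Theorem 6.3 shows that Theorem 4.1 needs some measure of the size of the class. We do not know the weakest measure that suffices. We also do not know whether the factor $K^2$ in Theorem 6.1 is necessary for efficient reductions, or whether that theorem extends to adversarial contexts, where a query cannot be repeated.

# Appendices

## A Related Work

**Corruption-robust learning.** The weak adversary was introduced by Lykouris et al. (2018), and Gupta et al. (2019) obtained regret additive in its budget. Algorithm 2 borrows from them the ideas of subsampling at several rates and of relying only on recent epochs. For linear bandits under strong corruption, optimal bounds are due to He et al. (2022) with stochastic rewards and Di and Gu (2026) with adversarial rewards.

**General decision making.** Lemma B.1 adapts the minimax analysis of Lattimore and György (2021) and Foster et al. (2022). Hypotheses given by convex sets appear in Chen and Rakhlin (2025). For contamination at a fixed rate, their lower bounds use stationary environments and their upper bounds allow adaptive ones, which makes theirs the closest precursor of Theorem 4.1. Appel and Kosoy (2025) treat hypotheses as bettors and evaluate the learner's reward under the reference model, as in (2).

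Simulating an algorithm on a reference model, and stopping it early, comes from the lower-bound arguments of Foster et al. (2023) and Glasgow and Rakhlin (2023). Our additions are the discounted claims, the single exploration distribution for all corruption levels, and the preservation of the leading constant.

**Other reductions.** For non-interactive samples, Blanc and Valiant (2025) show that adaptive and oblivious adversaries are equivalent up to polynomial overhead, and Canonne et al. (2023) exhibit a polynomial gap. Nie et al. (2023) convert error-tolerant offline algorithms into bandit algorithms with $T^{2/3}$ regret, without corruption.

## B Proof of Theorem 4.1

**Lemma B.1.** *Suppose that in every context the claims are concave, continuous and satisfy (2). Then Algorithm 1 is well defined. With probability at least $1-\delta$, for all $e$,*
$$\sum_{t=1}^T\big(u_e(N_t)-f^{N_t}(p_t)\big)\le T\sigma+1+3\gamma\log(|\mathcal E|/\delta).$$

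*Proof.* Fix positive weights $\omega$. Consider the convex set of pairs $(p,z)$ in which $p$ has full support, $z_e(\pi,o)>0$, and $\sum_e\omega_ez_e(\pi,o)=p(\pi)$. Such a pair encodes the multipliers $b=z/p$. Inequality (1) says that
$$\Psi(p,z;e,N):=u_e(N)-f^N(p)-2\gamma+2\gamma\sum_{\pi,o}N(o|\pi)\,p(\pi)^{3/2}z_e(\pi,o)^{-1/2}$$
is at most $\sigma+1/T$ for all $(e,N)$. The function $\Psi$ is continuous, and concave in $N$. It is convex in $(p,z)$, because $p^{3/2}z^{-1/2}$ is the perspective of $z^{-1/2}$.

The probability measures on $\mathcal E\times\mathcal N$ form a weakly compact convex set. By Sion's minimax theorem, it suffices to show that $\inf_{p,z}\mathbb E\Psi\le\sigma$ under each such measure. By Jensen's inequality, we may assume that the measure puts mass $\mu_e$ on a single point $(e,N_e)$ for each $e$.

Take $p$ from (2). Let $b_e(\pi,o)=\mu_eN_e(o|\pi)/(\omega_e\bar N(o|\pi))$, with $b_e=1$ where $\bar N(o|\pi)=0$. Fix $\pi$ and put $h_e=D^2_{\rm H}(N_e(\pi),\bar N(\pi))$. Omitting terms of probability zero,
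$$\sum_e\mu_e\,\mathbb E_{o\sim N_e(\pi)}b_e^{-1/2}=\sum_e\sqrt{\mu_e\omega_e}\,(1-h_e)\le\frac12\sum_e\big(\omega_e+\mu_e(1-h_e)^2\big)\le1-\frac12\sum_e\mu_eh_e .$$
Together with (2), this gives $\mathbb E\Psi\le\sigma$. Mixing $p$ with the uniform distribution and $b$ with the constant $1$ makes the pair feasible, at an arbitrarily small increase in $\mathbb E\Psi$. So (1) is solvable.

Now fix $e$. Let $B_t=b_{t,e}(\pi_t,o_t)$, and let $m_t$ be the mean of $B_t^{-1/2}$ given everything before the draw of $\pi_t$. The product $\prod_tB_t^{-1/2}/m_t$ has mean one, so it is at most $|\mathcal E|/\delta$ with probability at least $1-\delta/|\mathcal E|$. Also $\prod_tB_t=|\mathcal E|\,\omega_{T+1,e}\le|\mathcal E|$. On that event,
$$\sum_t(1-m_t)\le-\sum_t\log m_t\le\tfrac32\log(|\mathcal E|/\delta).$$
Sum (1) at $N=N_t$ and take a union bound over $e$. ∎

We prove the theorem with $1+4\xi$ in place of $1+\xi$, for $\xi\le\frac14$. Replacing $\psi$ by $\min\{\psi,1\}$ preserves Definition 1, so assume $\psi\le1$. Put
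$$\varphi(\epsilon)=\psi(\epsilon)+\epsilon,\qquad A=12\alpha\xi^{-3/2},\qquad\nu(\tau)=(A/\tau)^{1/(1-\beta)} .$$
For a reference model $\bar N\in\mathcal N$, write $\bar f,\bar v,\bar\Delta$ for its mean reward, value and gap.

**Lemma B.2.** *Let $\bar N\in\mathcal N$, and let $\tau\in(0,1]$ satisfy $\nu(\tau)\le T$. There are weights $w(\pi)\ge0$ with*
$$\sum_\pi w(\pi)\le2\nu(\tau),\qquad\sum_\pi w(\pi)\bar\Delta(\pi)\le4\tau\nu(\tau),$$
*and with the following property. If $M\in\mathcal M$ and $N\in\mathcal N$ satisfy $v^M\ge\bar v+\tau$ and $\varphi(\mathrm{TV}(M,N))\le(1-\xi)\tau$, then*
$$\sum_\pi w(\pi)\,D^2_{\rm H}(N(\pi),\bar N(\pi))\ge\xi/250 .$$

*Proof.* Let $n=\lceil\nu(\tau)\rceil\le2\nu(\tau)$. From $An^{\beta-1}\le\tau$ and $\beta\ge\frac12$ we get
$$\alpha n^\beta\le\xi n\tau/4,\qquad n\tau^2\ge144\,\xi^{-3}.$$
Choose $\epsilon$ with $\varphi(\epsilon)=(1-\xi)\tau$, and take the algorithm of Definition 1 for $(n,\epsilon)$. Let $S_m=\sum_{t\le m}(r(o_t)-\bar v)$. Stop the algorithm at the first $m$ with $S_m\le-n\tau$, or at time $n$. Let $w(\pi)$ be the expected number of times that the stopped algorithm plays $\pi$ on $\bar N$.

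The first bound is immediate. On $\bar N$, the process $S_m+\sum_{t\le m}\bar\Delta(\pi_t)$ is a martingale. Optional stopping gives $\sum_\pi w(\pi)\bar\Delta(\pi)\le n\tau+1\le4\tau\nu(\tau)$.

Let $E$ be the event that $S_m>-n\tau$ for all $m\le n$ and $S_n\ge\xi n\tau/4$. It is determined by the stopped transcript, and we may compute its probability without stopping. On any fixed model, Kolmogorov's inequality shows that all partial sums of the reward noise are smaller than $\xi n\tau/4$ in absolute value, except with probability
$$\frac{n/4}{(\xi n\tau/4)^2}\le\frac\xi{36}.$$
On $\bar N$ the drift of $S_m$ is nonpositive, so $\Pr_{\bar N}(E)\le\xi/36$.

On $N$, let $X=\sum_{t\le n}(\Delta^M(\pi_t)+\epsilon)\ge0$. Since $\mathrm{TV}(M,N)\le\epsilon$, Definition 1 gives
$$\mathbb EX\le\alpha n^\beta+n\varphi(\epsilon)\le(1-3\xi/4)\,n\tau.$$
By Markov's inequality, $X\le(1-\xi/2)n\tau$ with probability at least $\xi/4$. We also have $f^N(\pi_t)-\bar v\ge\tau-\Delta^M(\pi_t)-\epsilon$. If $X$ and the noise are both small, then for every $m\le n$,
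$$S_m\ge m\tau-X-\xi n\tau/4\ge m\tau-(1-\xi/4)\,n\tau ,$$
which implies $E$. Thus $\Pr_N(E)\ge\xi/4-\xi/36=8\xi/36$.

The squared Hellinger distance between the two stopped transcripts is therefore at least $\frac12(\sqrt8-1)^2\xi/36\ge\xi/25$. Lemma F.1 completes the proof. ∎

Set
$$\nu_0=\xi^2T/L,\qquad\tau_0=A\nu_0^{\beta-1},\qquad\sigma=(2+\log T)\,\tau_0,\qquad\gamma=2000\,\tau_0T/L .$$
Then $\nu(\tau_0)=\nu_0\le T$ and
$$T\tau_0\le12\,\xi^{-5/2}\alpha T^\beta L^{1-\beta}.\tag{3}$$
If $\tau_0>1$, the theorem follows from $\mathrm{Reg}_T\le T$. So assume $\tau_0\le1$. Then $\nu_0\ge1$ and $\tau_0\ge\nu_0^{-1/2}\ge\sqrt{L/T}$.

**Lemma B.3.** *For every $\bar N\in\mathcal N$ there is a distribution $p$ such that, for all $M\in\mathcal M$ and $N\in\mathcal N$,*
$$v^M-(1+4\xi)\,\varphi(\mathrm{TV}(M,N))-\bar f(p)\le\sigma+\gamma\,\mathbb E_{\pi\sim p}D^2_{\rm H}(N(\pi),\bar N(\pi)).$$

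*Proof.* Let $\tau_j=(1+\xi)^j\tau_0$, for those $j\ge0$ with $\tau_j\le1$. Their number $J$ satisfies $J\xi\le1+\log T$. Let $w_j$ be given by Lemma B.2 at $\tau_j$, and put $c_j=\xi\tau_j/(4\tau_0\nu_0)$.

Since $\beta\ge\frac12$, we have $\tau_j^2\nu(\tau_j)\le\tau_0^2\nu_0$. The total mass of $\sum_jc_jw_j$ is therefore at most $\frac\xi2\sum_j(1+\xi)^{-j}\le1$. Let $p$ be this measure, with the remaining mass placed on $\pi_{\bar N}$. Then
$$\bar v-\bar f(p)\le\sum_j4c_j\tau_j\nu(\tau_j)\le J\xi\tau_0\le\sigma-\tau_0 .$$

Let $x=v^M-\bar v$ and $\epsilon=\mathrm{TV}(M,N)$. If $x\le\tau_0$ or $x\le(1+4\xi)\varphi(\epsilon)$, we are done. Otherwise choose $j$ with $\tau_j\le x<(1+\xi)\tau_j$. Then
$$\varphi(\epsilon)<\frac{1+\xi}{1+4\xi}\,\tau_j\le(1-\xi)\tau_j .$$
Lemma B.2 now gives $\gamma\,\mathbb E_pD_{\rm H}^2\ge\gamma c_j\xi/250=2\tau_j\ge x$. ∎

**Proof of Theorem 4.1.** Claims must be concave, so we replace $\varphi$ by its tangents. For $i\in\{1,\dots,T\}$, define $a_i\in(0,1]$ by $\varphi(a_i)=i\varphi(1)/T$. Let $\varphi_i$ be a nondecreasing affine function with $\varphi_i\ge\varphi$ on $[0,1]$ and equality at $a_i$. Take $\mathcal E=\Theta\times\{1,\dots,T\}$ and
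$$u_{\theta,i}(N)=\max_{M\in\mathcal M_\theta}\big\{f^M(\pi_\theta)-(1+4\xi)\,\varphi_i(\mathrm{TV}(M,N))\big\}.$$
The expression in braces is Lipschitz and jointly concave in $(M,N)$, and $\mathcal M_\theta$ is convex. Hence $u_{\theta,i}$ is continuous and concave. Since $f^M(\pi_\theta)\le v^M$ and $\varphi_i\ge\varphi$, averaging Lemma B.3 over $\mu$ proves (2).

Let $\epsilon_t=\mathrm{TV}(M_t,N_t)$. For every valid $\theta$ and every $i$,
$$f^{M_t}(\pi_\theta)-f^{M_t}(p_t)\le u_{\theta,i}(N_t)-f^{N_t}(p_t)+(1+4\xi)\varphi_i(\epsilon_t)+\epsilon_t .$$
Apply Lemma B.1 with confidence $\delta/2$. It holds for all experts at once, so we may choose $i$ afterwards as the least index with $a_i\ge C_\infty/T$. Then
$$\sum_t\varphi_i(\epsilon_t)=T\varphi_i(C_\infty/T)\le T\varphi(a_i)\le T\psi(C_\infty/T)+C_\infty+2 .$$
By Azuma's inequality, replacing $p_t$ by $\pi_t$ costs at most $\sqrt{TL}\le T\tau_0$, with probability at least $1-\delta/2$. Altogether,
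$$\mathrm{Reg}_T\le(1+4\xi)\,T\psi(C_\infty/T)+3C_\infty+O(T\tau_0\log T),$$
and (3) finishes the proof. ∎

## C Proofs of Theorem 5.1 and Corollary 5.2

**Proof of Theorem 5.1.** Let $\kappa=144\sqrt d$. Take $\rho=1/\kappa$ in the stochastic setting and $\rho=0$ otherwise. Use $\mathcal E=\Theta$ and
$$u_\theta(N)=\max_{M\in\mathcal M_\theta}\{f^M(\pi_\theta)-\kappa\,\epsilon^\rho(M,N)\}.$$
These claims are continuous and concave in both cases. We verify (2), for any $\gamma>0$, with $\sigma=4/T+1152\,d\log_2(T)/\gamma$.

Given $\mu$ and $(N_\theta)$, let $M_\theta$ attain the maximum in $u_\theta(N_\theta)$. Write
$$v_\theta=v^{M_\theta},\qquad a_\theta=\pi_{M_\theta},\qquad\epsilon_\theta=\epsilon^\rho(M_\theta,N_\theta),\qquad s_\theta=v_\theta-\bar f(a_\theta).$$
Call $\theta$ *active* if $v_\theta-\kappa\epsilon_\theta>\bar v+4/T$. For active $\theta$, we have $s_\theta\ge v_\theta-\bar v>\kappa\epsilon_\theta+4/T$.

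Put an active $\theta$ in group $j$ if $s_\theta\in(2^{-j},2^{1-j}]$. Nonempty groups have $2^{-j}>2/T$, so there are at most $\log_2T$ of them. Let $\mu^{(j)}$ be the mass of group $j$. Define $p$ by drawing $\theta\sim\mu$, playing $a_\theta$ if $\theta$ is active, and playing $\pi_{\bar N}$ otherwise. Then
$$\sum_\theta\mu_\theta u_\theta(N_\theta)-\bar f(p)\le\frac4T+\sum_j2\mu^{(j)}2^{-j}.\tag{4}$$

Fix a group $j$ of positive mass and let $s=2^{-j}$. Draw $\theta,\theta'$ independently from $\mu$ conditioned on this group. Put
$$Y=\mathrm{TV}\big(M_\theta(a_{\theta'}),\bar N(a_{\theta'})\big),\qquad Z=\mathrm{TV}\big(N_\theta(a_{\theta'}),\bar N(a_{\theta'})\big),$$
and let $\|\cdot\|$ be the $L_2$ norm. Definition 2 and the triangle inequality through $\bar N$ give
$$s\le\mathbb Es_\theta\le\mathbb E\big[v_\theta-f^{M_{\theta'}}(a_\theta)\big]+\|Y\|\le(2\sqrt d+1)\|Y\|+s/2 .$$
Thus $\|Y\|\ge s/(6\sqrt d)$.

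Since $\bar v\le v_{\theta'}$, we also have
$$\Delta^{M_\theta}(a_{\theta'})\le(v_\theta-\bar v)+(\bar v-\bar f(a_{\theta'}))+Y\le4s+Y.$$
Using $\epsilon_\theta\le2s/\kappa$,
$$Y\le Z+\epsilon_\theta+\rho(4s+Y)\le Z+6s/\kappa+Y/2 .$$
Hence $\|Z\|\ge s/(24\sqrt d)$.

Summing over groups, the Hellinger sum in (2) is at least $\sum_j(\mu^{(j)}2^{-j})^2/(1152d)$. Apply the inequality $2x\le\gamma x^2/(1152d)+1152d/\gamma$ to each term of (4). This proves (2).

For valid $\theta$,
$$f^{M_t}(\pi_\theta)-f^{M_t}(p_t)\le u_\theta(N_t)-f^{N_t}(p_t)+(\kappa+1)\,\epsilon^\rho(M_t,N_t)+\rho\Delta^{M_t}(p_t).$$
The last term is zero or, in the stochastic setting, $\rho$ times the left side. Apply Lemma B.1 with $\gamma=\sqrt{dT\log T/\log(2|\Theta|/\delta)}$, and then Azuma's inequality. ∎

**Proof of Corollary 5.2.** We bound the decoupling coefficients by versions of standard arguments (Russo and Van Roy, 2016; Foster et al., 2021). By Jensen's inequality, it suffices to verify Definition 2 for each fixed $M'$.

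*Eluder classes.* The eluder dimension $d$ at scale $1/T$ (Russo and Van Roy, 2013) is the greatest length of a sequence $(\pi_i,g_i)$, with $g_i\in\mathcal F-\mathcal F$, such that for some $s\ge1/T$ and all $i$,
$$g_i(\pi_i)>s,\qquad\sum_{j<i}g_i(\pi_j)^2\le s^2.$$
Let $g_M=f^M-f^{M'}$ and $V=\mathbb E\,g_M(\pi_{M''})^2$. Fix $s\ge1/T$ with $P_s:=\Pr(g_M(\pi_M)>s)>0$. Draw $m=\lceil s^2P_s^2/(2V)\rceil$ independent models $M_i$ conditioned on this event. For each $i$,
$$\mathbb E\sum_{j<i}g_{M_i}(\pi_{M_j})^2\le(m-1)V/P_s^2\le s^2/2 .$$
By Markov's inequality, in some outcome at least $m/2$ of these sums are at most $s^2$. Those indices form an eluder sequence. So $m\le2d$, which gives $P_s\le2\sqrt{dV}/s$. Integrating over $s\in[1/T,1]$ shows that the decoupling coefficient is at most $4d\log^2T$.

*Linear mixture MDPs.* Here $P^M(s'|s,a)=\langle w_M,\phi(s,a,s')\rangle$ with known features in $\mathbb R^d$. The initial state is fixed. Rewards are known and nonnegative, with total at most one on every trajectory. Let $V_h^M\in[0,1]$ be the optimal value functions, and put
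$$W(M)=w_M-w_{M'},\qquad X(M)=\sum_{h=1}^H\mathbb E^{M',\pi_M}\sum_{s'}\phi(s_h,a_h,s')V^M_{h+1}(s').$$
Telescoping gives $f^M(\pi_M)-f^{M'}(\pi_M)=\langle W(M),X(M)\rangle$.

Let $\chi,\chi'$ be the laws of $(s_h,a_h)$ when $\pi=\pi_{M''}$ is played in $M$ and $M'$. Then
$$\mathbb E_{\chi'}\mathrm{TV}(P^M,P^{M'})\le\mathrm{TV}(\chi',\chi)+\mathrm{TV}(\chi\otimes P^M,\chi'\otimes P^{M'})\le2\,\mathrm{TV}(M(\pi),M'(\pi)).$$
So $|\langle W(M),X(M'')\rangle|\le2H\,\mathrm{TV}(M(\pi),M'(\pi))$. With $\Sigma=\mathbb E XX^\top$, Cauchy–Schwarz gives
$$\mathbb E\langle W(M),X(M)\rangle\le\sqrt{\mathbb E\|X\|^2_{\Sigma^\dagger}\,\mathbb E\|W\|_\Sigma^2}\le\sqrt{d\,\mathbb E\langle W(M),X(M'')\rangle^2}.$$
The decoupling coefficient is thus at most $4H^2d$.

Finally, all parameters lie in the unit ball of the seminorm $\max_{s,a}\sum_{s'}|\langle w,\phi(s,a,s')\rangle|$. A maximal $1/(HT)$-separated set of them has size at most $(1+2HT)^d$ and is a $1/T$-net in $\mathrm{TV}$. Take this set as $\Theta$. ∎

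## D Proofs of Theorem 6.1 and Corollary 6.2

Let $M$ be the clean model, and drop it from $f,v,\Delta$. Epoch $i$ has nominal length $T_i=4^iT_0$, where $T_0=16\Lambda(K+1)2^K$. We may assume $T\ge T_0$, since otherwise $\mathrm{Reg}_T\le\sqrt{T_0T}$. Over the epochs that begin by time $T$,
$$\sum_iT_i=O(T),\qquad\sum_i2^{-i}T_i=O(\sqrt{T_0T}).$$
A window of $2^j$ units measures at most $2^j$ entries. So the sampling probabilities in any round add up to at most $\sum_\eta\sum_{w\ge\eta}\Lambda/(w^2\ell_i)\le1/9$, and the algorithm is well defined.

Take $\rho\le\lambda/2$. For $t$ in epoch $i$, define $\tilde\epsilon_t=\epsilon^\rho(M,N_t)+\rho(v-\bar r_i)_+$. Then
$$\mathrm{TV}(M(\pi),N_t(\pi))\le\tilde\epsilon_t+\tfrac\lambda2\,(\bar r_i-f(\pi))_+ .\tag{5}$$
For thread $\eta$ in epoch $i$, put $a(\pi)=\eta+\lambda(\bar r_i-f(\pi))_+$. Call a window $W$ *good* if $\sum_{t\in W}\tilde\epsilon_t\le\eta|W|/2$.

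Let $\mathcal G$ be the event that both of the following hold.

- For every sampler and at every time, the sums over its rounds of $\bar r_i-r(o_t)$ and of each coordinate of $g(o_t)$ are within $m_ww/4$ of their compensators. The compensators condition on everything before the round is allotted.
- In every completed epoch $i$, $|\sum_t(r(o_t)-f^{N_t}(\pi_t))|\le2^{-i}T_i$.

The martingales in the first item have increments bounded by $2$ and total conditional variance at most $m_w$. By Freedman's and Azuma's inequalities, each condition fails with probability at most $2e^{-\Omega(\Lambda)}$. There are $O(kT)$ conditions, so $\Pr(\mathcal G)\ge1-1/T$ for large $c_0$.

**Lemma D.1.** *On $\mathcal G$, a measurement of $(\pi,g)$ in a good window has error at most $a(\pi)$.*

*Proof.* Write $a=a(\pi)$. By (5), corruption shifts each compensator of sampler $w$ by at most $m_wa/2$. Its running sum of $\bar r_i-r(o_t)$ is therefore at most
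$$m_w\big((\bar r_i-f(\pi))_++a/2+w/4\big).$$
If $w\ge\min\{a,1\}$, this is at most $2m_ww/\lambda$, and the sampler survives. Hence the returned sampler has $w\le2a$. Its error is at most $a/2+w/4\le a$. ∎

**Lemma D.2.** *On $\mathcal G$, suppose that a completed epoch $i$ satisfies $\sum_t\tilde\epsilon_t\le\eta T_i/(12(K+1))$ and $\bar r_i-v\le\eta/\lambda$. Then the candidate of thread $\eta$ has gap at most $2\eta/\lambda$.*

*Proof.* Each call of Run has one window of its own, and these windows partition the epoch. By assumption, the bad windows have total length at most $2^K/6$ units.

In a good window, Lemma D.1 shows that the level-$j$ threshold lies between $4j(1-\lambda)a(\pi)$ and $4j(1+\lambda)a(\pi)$. Since $4j\lambda\le1$, we obtain two facts.

1. If a level-$j$ call has a good window, every entry it leaves has error at most $(4j+2)a(\pi)$. This includes $j=0$.
2. If a level-$j$ call and its two children have good windows, the call itself deletes nothing. Indeed, by the first fact each discrepancy is at most $(4j-2)a(\pi)+a(\pi)$, which does not exceed the threshold.

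A deletion at level $j$ removes at most $2^j$ entries. Charge it to a bad window among those of the call and its children. A bad window of $u$ units is charged at most $u$ by its own call and $2u$ by the parent. So at most half of the $2^K$ appended entries are deleted, and at least $q$ remain.

Deletions remove suffixes, so the final list is a run of the solver. The top window has $2^K$ units and must be good. Every remaining answer thus has error at most
$$6K\,a(\pi)=\frac{\eta/\lambda+(\bar r_i-f(\pi))_+}{\kappa}\le\frac{2\eta/\lambda+\Delta(\pi)}\kappa .$$
Definition 3 gives the claim, which is trivial if $2\eta/\lambda>1$. ∎

**Proof of Theorem 6.1.** Let $R_i$ be the regret in epoch $i$, and let $U_i=\rho R_i+\sum_t\tilde\epsilon_t$, summed over that epoch. Write $R=\sum_iR_i$ and $U=\sum_iU_i$. Note that $U_i\ge\sum_t|f^{N_t}(\pi_t)-f(\pi_t)|$. On $\mathcal G$, for $i\ge1$,
$$\big|T_{i-1}(v-\bar r_i)-R_{i-1}\big|\le U_{i-1}+2^{1-i}T_{i-1}.\tag{6}$$
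In the expectations below, the complement of $\mathcal G$ contributes $O(1)$. From (6),
$$\mathbb E\sum_iT_i(v-\bar r_i)_+\le4\,\mathbb ER+4\,\mathbb EU+O(\sqrt{T_0T}).\tag{7}$$

*Sampler rounds.* Decompose
$$\Delta(\pi_t)=(v-\bar r_i)+(\bar r_i-r(o_t))+(r(o_t)-f(\pi_t)).$$
The first part contributes at most $1/9$ of (7). The third contributes at most $\mathbb EU$. By the shut-off rule, each sampler contributes at most $2m_ww/\lambda+1\le3\Lambda/(\lambda w)$ to the second. A thread makes at most $(K+1)2^K$ measurements, so summing over $w$ and $\eta$ gives at most $2^{-i}T_i/\lambda$ in epoch $i$. The expected regret of all sampler rounds is at most
$$\tfrac49\,\mathbb ER+O\big(\mathbb EU+\sqrt{T_0T}/\lambda\big).$$

*EXP3 rounds.* For a completed epoch $i\ge1$, put
$$\eta_i^\star=2^{1-i}+\frac{U_{i-1}}{T_{i-1}}+\frac{12(K+1)U_i}{T_i}.$$
On $\mathcal G$, by (6), every thread with $\eta\ge\eta_i^\star$ meets the conditions of Lemma D.2. If $\eta_i^\star\le1$, one of them has $\eta\le2\eta_i^\star$. So the best candidate $\hat\pi_i$ has gap at most $4\eta_i^\star/\lambda$, and this is trivial if $\eta_i^\star>1$.

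In epoch $i+1$, EXP3 has expected regret $O(\sqrt{T_{i+1}}\log T)$ against $\hat\pi_i$ on the corrupted rewards. (Treat sampler rounds as rounds of zero loss.) On the clean rewards, its rounds therefore cost at most
$$2T_{i+1}\,\mathbb E\Delta(\hat\pi_i)+2\,\mathbb EU_{i+1}+O(\sqrt{T_{i+1}}\log T).$$

*Summation.* Epochs $0$ and $1$ cost at most $5T_0$. Adding all contributions,
$$\mathbb ER\le\tfrac49\,\mathbb ER+O\Big(\frac{\sqrt{T_0T}}\lambda+\sqrt T\log T+\frac K\lambda\,\mathbb EU\Big).$$
By the definition of $U$, inequality (7), and $\rho\le1/8$,
$$\mathbb EU\le2\,\mathbb EC_\infty^\rho+10\rho\,\mathbb ER+O(\rho\sqrt{T_0T}).$$
If $\rho$ is a small enough constant times $\lambda/K$, the terms in $\mathbb ER$ can be moved to the left. This gives the regret bound. The algorithm makes $O(T)$ measurements and solver calls, which gives the running time. ∎

**Proof of Corollary 6.2.** The MDP has a fixed initial state and nonnegative rewards with total at most one. Each $Q\in\mathcal F$ is a tuple of functions $Q_h$ with values in $[0,1]$, and $Q_{H+1}=0$. Let $\pi_Q$ be its greedy policy and $v_Q=\max_aQ_1(s_1,a)$. Q-type Bellman rank $d$ means that
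$$\mathcal B_h(Q,Q'):=\mathbb E^{\pi_{Q'}}\Big[Q_h(s_h,a_h)-r_h-\max_aQ_{h+1}(s_{h+1},a)\Big]=\langle W_h(Q),X_h(Q')\rangle$$
for unknown vectors in $\mathbb R^d$, of norm at most a known $\Gamma\ge1$. We have $\mathcal B_h(Q^\star,\cdot)=0$ and $v_Q-f(\pi_Q)=\sum_h\mathcal B_h(Q,Q)$.

Let $m$ be the least positive integer with $2^m>(1+32mH^2\Gamma^4T^2)^d$, so that $m=\widetilde O(d)$. Put $\kappa=68H\sqrt m$.

At step $j$, the solver picks a surviving $Q^j$ with largest $v_Q$. Under $\pi_{Q^j}$, it queries the reward and all $H|\mathcal F|$ Bellman residuals, rescaled from $[-2,1]$ to $[0,1]$. Let $z_j$ be $v_{Q^j}$ minus the reported reward. If $z_j\le\tau/2$, it returns $\pi_{Q^j}$. Otherwise it discards every $Q$ for which some reported $|\mathcal B_h(Q,Q^j)|$ exceeds $12z_j/\kappa$.

Let $\Delta_j=\Delta(\pi_{Q^j})$ and $e_j=(\tau+\Delta_j)/\kappa$. While $Q^\star$ survives, $\Delta_j\le z_j+e_j$. If $z_j\le\tau/2$, this gives $\Delta_j\le\tau$. Otherwise it gives $e_j\le4z_j/\kappa$. The residuals have error at most $3e_j$, so $Q^\star$ survives, and all survivors satisfy $|\mathcal B_h(Q,Q^j)|\le24z_j/\kappa$. Moreover, some $h$ has $\mathcal B_h(Q^j,Q^j)\ge z_j/(2H)$. Assign step $j$ to this $h$.

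Suppose that $m$ steps are assigned to one $h$. For these steps, let
$$x_j=X_h(Q^j)/z_j,\qquad\Sigma_j=\frac{I}{8H^2\Gamma^2}+\sum_{i<j}x_ix_i^\top,$$
where the sum is over the earlier ones among them. Then
$$\|W_h(Q^j)\|^2_{\Sigma_j}\le\frac1{8H^2}+\frac{576m}{\kappa^2}\le\frac1{4H^2},\qquad\langle W_h(Q^j),x_j\rangle\ge\frac1{2H}.$$
So $\|x_j\|_{\Sigma_j^{-1}}\ge1$, and each step at least doubles the determinant. Since $\|x_j\|\le2\Gamma T$, this contradicts the choice of $m$.

We have thus built an $(mH,\,H|\mathcal F|+1,\,\kappa)$-solver, and Theorem 6.1 applies. ∎

## E Proof of Theorem 6.3

**The class.** Let $k=\lceil\log_22m\rceil$. A *token* is a pair $(x,y)$ of $m$-bit strings. A decision is a sequence $\pi=(z_1,\dots,z_j)$ with $0\le j\le m$, where each $z_i$ is a $k$-tuple of tokens. Decisions of length $m$ are *leaves*.

There is one model for each function $F$ from pairs $(\pi,x)$ to $m$-bit strings. A token $(x,y)$ is *genuine for* $\pi$ if $y=F(\pi,x)$. Playing a non-leaf $\pi$ gives reward $0$ and returns a genuine token with uniform $x$. Playing a leaf returns only a reward. That reward is $1$ if each $z_i$ contains a genuine token for $(z_1,\dots,z_{i-1})$, and $0$ otherwise. In the first case we call the leaf *winning*.

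**The static rate.** If $\epsilon>1/4$, the bound $4\epsilon n$ is trivial. Otherwise, build a leaf by playing the current prefix $k$ times and appending the observations, replacing any non-token arbitrarily. This takes $km$ rounds and fails with probability at most $m4^{-k}\le1/2$.

Build $O(\log2n)$ leaves, play each $O(\log2n)$ times, and commit to the best. Winning leaves have mean reward at least $3/4$ and other leaves at most $1/4$. So the choice is winning with probability at least $1-1/n$. The regret is $O(km\log2n+\log^22n)=O(m\log m\sqrt n)$.

**The adversary.** For $0\le j\le\lceil\log_2T\rceil$ and integers $a\ge0$, call $\{a2^j+1,\dots,(a+2)2^j\}$ a *block of scale $j$*. Select each block independently with probability $\eta=3\log(16T)/m\le1$. Let $S$ be the set of rounds covered by selected blocks. In these rounds, non-leaves return a uniformly random token. Each round lies in at most two blocks of each scale, so $\mathbb E|S|=O(T\log^2T/m)$.

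An interval of length in $(2^{j-1},2^j]$ lies in a block of scale $j$, and such a block holds at most three disjoint intervals of that kind. Hence for any $m$ fixed disjoint intervals of rounds,
$$\Pr(\text{none is contained in }S)\le(1-\eta)^{m/3}\le\frac1{16T}.\tag{8}$$

**Part 1.** Draw $F$ uniformly. To bound the probability that the learner ever plays a winning leaf, we may change all leaf rewards to $0$. The two interactions agree until the first such play.

Call it a *collision* if a drawn string $x_t$ has already occurred, in an earlier observation or in a decision played by round $t$. This has probability at most $T^2(km+1)2^{-m}$.

Condition on a transcript without collisions. Every $y_t$ was a fresh uniform string, whether or not $t\in S$, so $S$ still has its prior law. Given also $S$, the values of $F$ outside $\{(\pi_t,x_t):t\notin S\}$ are independent and uniform.

Fix a leaf $(z_1,\dots,z_m)$ played in the transcript. Let $A_i$ be the set of rounds in which $(z_1,\dots,z_{i-1})$ was played and returned a token of $z_i$. Every round of $A_i$ precedes every round of $A_{i+1}$, because the decision played in the latter contains $z_i$ and there is no collision. So either some $A_i$ is empty, or the $A_i$ span disjoint intervals.

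By (8), some $A_i$ is contained in $S$, except with probability $1/(16T)$. In that case, no token of $z_i$ was returned by its prefix in an uncorrupted round. Each of these tokens is then genuine with probability at most $2^{-m}$.

A union bound over the played leaves shows that the learner wins with probability at most
$$\tfrac1{16}+Tk2^{-m}+T^2(km+1)2^{-m}\le\tfrac18$$
for large $m$. Also $|S|\le8\,\mathbb E|S|$ with probability at least $7/8$. Hence some fixed pair $(F,S)$ has $C_\infty\le|S|=O(T\log^2T/m)$ and winning probability at most $1/2$. A learner that never wins has regret $T$.

**Part 2.** One-way functions give pseudorandom functions with $m$-bit keys and inputs of polynomial length (Goldreich et al., 1986; Håstad et al., 1999). This means that no polynomial-time oracle algorithm distinguishes a function with a random key from a uniform function with non-negligible advantage. Restrict $F$ to such a family.

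With oracle access to $F$, one can sample $S$, simulate an efficient learner, and check whether it wins, all in polynomial time. The winning probability is therefore at most $1/4$ for large $m$. The same averaging as in part 1 finishes the proof. ∎

## F Auxiliary Lemmas

The following chain rule is known (Jayram, 2009; Foster et al., 2024). We include a short proof.

**Lemma F.1.** *Let $P$ and $Q$ be the laws of the transcript of an algorithm that stops within $n$ rounds, run on $N$ and on $\bar N$ respectively. Then*
$$D^2_{\rm H}(P,Q)\le10\,I,\qquad\text{where}\quad I=\mathbb E_Q\sum_tD^2_{\rm H}(N(\pi_t),\bar N(\pi_t))$$
*and the sum is over the rounds played.*

*Proof.* Work under $Q$. Let $G_t=\prod_{s\le t}\sqrt{N(o_s|\pi_s)/\bar N(o_s|\pi_s)}$, held constant after the algorithm stops. Then $D^2_{\rm H}(P,Q)=1-\mathbb EG_n$, and $G_t^2$ is a supermartingale.

Let $G^*$ be the first value of $G_t$ that is at least $2$, or $G_n$ if there is none. In each round played, the conditional expected decrease of $G$ is $G_{t-1}D^2_{\rm H}(N(\pi_t),\bar N(\pi_t))$. Hence
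$$1-\mathbb EG^*\le2I,\qquad\mathbb E(G^*-1)^2\le2-2\,\mathbb EG^*\le4I .$$
Since $x\le2(x-1)^2$ for $x\ge2$, we have $G_n\ge G^*-2(G^*-1)^2$. Taking expectations gives $1-\mathbb EG_n\le10I$. ∎
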